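# THE EXACT RANGE OF VALIDITY OF THE NEWTON BRACKETING METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton Bracketing (NB) method of Levin and Ben-Israel minimizes a convex function $f:\mathbb R^n\to\mathbb R$ by shrinking an interval that should contain the minimum value. They proved it valid for quadratics with condition number at most $7+\sqrt{48}\approx13.93$, and asserted the same constant for a pointwise bound on the condition number of the Hessian. We determine two exact thresholds, in every dimension $n\ge2$. For strongly convex functions with Lipschitz gradients the threshold is $7+\sqrt{48}$. For a pointwise bound, imposed on $\mathbb R^n$ or on a sufficiently large ball, the assertion is false, and the threshold is a constant $K^*\approx8.62$ determined by a logarithmic spiral. A modified method is valid for every strongly convex function with Lipschitz gradient, given any upper bound $\kappa>3+\sqrt8$ on its condition number. It reduces the bracket by the factor $((\kappa-1)/(\kappa+1))^2$ in each iteration. The results apply to all Fermat–Weber problems with costs $\|x-a_i\|^p$, $1.12\le p\le9.6$.

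*Key words and phrases.* Newton Bracketing method, convex functions, Kantorovich inequality, quasiuniform convexity, Fermat–Weber location problem.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$, $n\ge2$, be convex and differentiable, with a minimizer $x^*$ and minimum value $f_{\min}$. The *Newton Bracketing* (*NB*) method [11] keeps a point $x^k$ and a *bracket* $[L^k,U^k]$, with $U^k=f(x^k)$. It picks a target value

$$M^k:=\alpha U^k+(1-\alpha)L^k,\qquad 0<\alpha<1,\tag{1}$$

and takes a Newton step for the equation $f(x)=M^k$,

$$y^k:=x^k-\frac{f(x^k)-M^k}{\|\nabla f(x^k)\|^2}\,\nabla f(x^k).\tag{2}$$

If the step lowers $f$, it is accepted. Otherwise $M^k$ becomes the new lower bound. The method is *valid* if

$$L^k\le f_{\min}\le U^k\quad\text{for all }k,\tag{3}$$

whatever the choice of $\alpha$ and of $L^0\le f_{\min}$.

Levin and Ben-Israel give two sufficient conditions for validity in terms of curvature:

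- $f$ is a positive definite quadratic with condition number at most $7+\sqrt{48}$, [11, Theorem 4];
- $f$ is $C^2$, and its Hessian is positive definite with condition number at most $7+\sqrt{48}$ at each point $x\ne x^*$ of a neighborhood containing the initial level set, [11, Theorem 5].

The second statement is deduced from the first by an appeal to Taylor expansion. We show that it is false, and find the exact constants for both natural extensions of the first.

In § 3 we prove that the NB method is valid for every $\mu$-strongly convex function with $\Lambda$-Lipschitz gradient and $\Lambda/\mu\le7+\sqrt{48}$. This constant is best possible (Theorem 1). The usual one-line estimates give only $\Lambda/\mu\le4$.

In §§ 4–5 the ratio of the extreme eigenvalues of the Hessian is bounded at each point separately, while their size may vary. Let $\varphi^*$ be the root in $(0,\pi/2)$ of

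$$\cos\varphi\;e^{\varphi\tan\varphi}=2,\qquad\text{and let}\qquad K^*:=\frac{1+\sin\varphi^*}{1-\sin\varphi^*}\approx8.62.\tag{4}$$

The method is valid if the ratio is at most $K^*$ on $\mathbb R^n$. It is enough to have this near the closed ball of radius $2r$ about $x^*$, where the ball of radius $r$ contains the initial level set (Theorem 2). For every $K>K^*$ and every $n\ge2$, the method fails for some $C^\infty$ function whose ratio is at most $K$ everywhere (Theorem 3).

In § 6 we modify the update of the lower bound. For strongly convex functions with Lipschitz gradients, this replaces the restriction on the condition number by the knowledge of an upper bound for it, and gives a guaranteed reduction of the bracket in every iteration (Theorem 4). In § 7 we treat location problems with power costs.

The NB method was extended to affine constraints in [2]. In [3] it is shown, under conditions on $f$, that the choice of $\alpha$ can guarantee a reduction of the bracket. The method of [8] has a similar name, but solves a scalar equation arising in conic optimization. The step (2) is Polyak's step [14] with target value $M^k$.

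The closest precedent for § 3 is the tight analysis of exact line search by de Klerk, Glineur and Taylor [5]. We use their technique of combining interpolation inequalities. The point where the gradient ray returns to the level set is also studied in [1], for a different algorithm. The functions of § 4 are the quasiuniformly convex functions of Kovalev and Maldonado [10], see also [7]. The use of logarithmic spirals, in both the proof and the counterexample, is borrowed from soil plasticity [4], [15], see Remark 2.

## 2. The Newton Bracketing (NB) method

A general iteration of [11, Algorithm 2] is as follows.

**Algorithm 1** (The NB method).

1. **If** $U^k-L^k<\epsilon$ or $\nabla f(x^k)=0$, **stop**.
2. Compute $M^k$ by (1) and $y^k$ by (2).
3. Case 1: **if** $f(y^k)<f(x^k)$, **set** $x^{k+1}:=y^k$, $U^{k+1}:=f(y^k)$, $L^{k+1}:=L^k$.
4. Case 2: **else set** $x^{k+1}:=x^k$, $U^{k+1}:=U^k$, $L^{k+1}:=M^k$.

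We use the notation

$$\Delta(x):=f(x)-f_{\min},\qquad D(y,x):=f(y)-f(x)-\nabla f(x)\cdot(y-x)\ge0.$$

At a point $x$ with $g:=\nabla f(x)\neq0$, consider the condition

$$t>0,\quad f(x-tg)\ge f(x)\quad\Longrightarrow\quad\Delta(x)\le t\|g\|^2.\tag{5}$$

It is a restatement of the sufficient condition of [11, Theorem 2]. It is also necessary.

**Lemma 1.** (a) If (5) holds at all non-optimal points of the level set $\{f\le f(x^0)\}$, then Algorithm 1 is valid from $x^0$.

(b) If (5) fails at $x^0$, then for every $\alpha$ there is an $L^0<f_{\min}$ for which the first iteration gives $L^1>f_{\min}$.

*Proof.* (a) The iterates stay in the level set, and (2) has the form $x^k-tg$ with $t\|g\|^2=U^k-M^k$. In Case 2, (5) therefore gives $M^k\le f_{\min}$.

(b) Let (5) fail for $t$. Choose $\delta$ with

$$\max\{t\|g\|^2,\ (1-\alpha)\Delta(x^0)\}<\delta<\Delta(x^0),$$

and put $L^0:=f(x^0)-\delta/(1-\alpha)<f_{\min}$. Then $M^0=f(x^0)-\delta>f_{\min}$. The step (2) is longer than $tg$, so Case 2 occurs by convexity. □

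## 3. Strongly convex functions with Lipschitz gradients

**Definition 1.** For $\kappa>1$, let $\mathcal F(\kappa)$ be the class of differentiable functions $f$ such that, for some $\mu>0$, the function $f-\frac\mu2\|\cdot\|^2$ is convex and $\nabla f$ is Lipschitz with constant $\Lambda:=\kappa\mu$. Put

$$C(\kappa):=\frac{(\kappa+1)^2}{16\kappa}.$$

**Theorem 1.** (a) Let $f\in\mathcal F(\kappa)$, $g=\nabla f(x)\ne0$, $t>0$ and $0\le\rho\le\frac12$. If $f(x-tg)\ge f(x)-\rho t\|g\|^2$, then

$$\Delta(x)\le\max\left\{\frac{C(\kappa)}{1-\rho},\ \frac12\right\}t\|g\|^2.\tag{6}$$

(b) Algorithm 1 is valid for all $f\in\mathcal F(\kappa)$ and all $x^0$ if and only if $\kappa\le7+\sqrt{48}$.

*Proof.* (a) If $t>1/\mu$, then (6) follows from the strong convexity bound $\Delta(x)\le\|g\|^2/(2\mu)$. Let $t\le1/\mu$. Put $v:=-tg$, and define $c\in[\mu,\Lambda]$ by $D(x+v,x)=\frac c2\|v\|^2$. The hypothesis reads

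$$ct/2\ge1-\rho.\tag{7}$$

In particular $t\ge1/c\ge1/\Lambda$.

The function $E(w):=D(x+w,x)-\frac\mu2\|w\|^2$ is convex, and its gradient is Lipschitz with constant $\ell:=\Lambda-\mu$. Hence, by [13, Theorem 2.1.5],

$$E(w)\ge E(w')+\nabla E(w')\cdot(w-w')+\frac1{2\ell}\|\nabla E(w)-\nabla E(w')\|^2\tag{8}$$

for all $w,w'$. Also $E(0)=0$ and $\nabla E(0)=0$. Put

$$z:=x^*-x,\qquad q:=\nabla E(z)=-g-\mu z,\qquad h:=\nabla E(v),\qquad\nu:=\mu t\in(0,1].$$

Then $\nu z-v=-tq$. Add (8) for $(w,w')=(0,v)$ and for $(z,v)$, with weights $1-\nu$ and $\nu$:

$$\nu E(z)\ge E(v)-t\,h\cdot q+\frac{\|h-\nu q\|^2+\nu(1-\nu)\|q\|^2}{2\ell}.$$

Minimizing the right side over $h$ gives

$$E(v)\le\nu E(z)+\left(\mu t^2+\frac{\ell t^2}2-\frac{\nu(1-\nu)}{2\ell}\right)\|q\|^2.$$

By (8) for $(z,0)$, we have $E(z)-\|q\|^2/(2\ell)\ge0$. Multiply this by $\Lambda\mu t^2-\nu$, which is nonnegative since $t\ge1/\Lambda$, and add it to the right side. The result is

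$$E(v)\le\Lambda\mu t^2\left(E(z)+\frac{\|q\|^2}{2\mu}\right)=\Lambda\mu t^2\left(\frac{\|g\|^2}{2\mu}-\Delta(x)\right),$$

where the equality uses $-\Delta(x)=E(z)+g\cdot z+\frac\mu2\|z\|^2$. Since $E(v)=\frac12(c-\mu)t^2\|g\|^2$, we obtain

$$\Delta(x)\le\frac{\Lambda+\mu-c}{2\Lambda\mu}\|g\|^2\le\frac{(\Lambda+\mu)^2}{8\Lambda\mu\,c}\|g\|^2=\frac{2C(\kappa)}c\|g\|^2.$$

Now (6) follows from (7).

(b) For $\kappa>1$, the inequality $C(\kappa)\le1$ is equivalent to $\kappa\le7+\sqrt{48}$. In that case (6) with $\rho=0$ gives (5), and Lemma 1(a) applies.

For the converse use the equality case of the Kantorovich inequality. Let $f(x)=\frac12x^TQx$ with $Q=\operatorname{diag}(1,\dots,1,\kappa)$, and take $x$ with $g=Qx=e_1+e_n$. For $t=4/(\kappa+1)$ we have $f(x-tg)=f(x)$ and $\Delta(x)=C(\kappa)\,t\|g\|^2$. If $C(\kappa)>1$, Lemma 1(b) applies. □

## 4. Convex functions with a pointwise bound on the Hessian

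**Definition 2.** Let $K>1$ and let $\Omega\subset\mathbb R^n$ be open. A differentiable convex function $f$ on $\mathbb R^n$ belongs to $\mathcal Q(K,\Omega)$ if its distributional Hessian $H$ is locally integrable in $\Omega$, and the least and greatest eigenvalues of $H$ satisfy

$$\lambda_n(x)\le K\lambda_1(x)\quad\text{for almost all }x\in\Omega.\tag{9}$$

We write $\mathcal Q(K)$ for $\mathcal Q(K,\mathbb R^n)$. With $K$ we associate $\varphi\in(0,\pi/2)$ and $\tau$ by

$$\sin\varphi=\frac{K-1}{K+1},\qquad\tau=\tan\varphi.\tag{10}$$

**Notes.**

- The function $\lambda_n$ is convex in $H$, the function $\lambda_1$ is concave, and both are positively homogeneous. Therefore (9) is preserved by sums and by mollification, as noted in [7].
- The value $K=7+\sqrt{48}$ corresponds to $\varphi=\pi/3$ and $\tau=\sqrt3$.
- The logarithmic derivative of $\cos\varphi\,e^{\varphi\tan\varphi}$ is $\varphi\sec^2\varphi>0$, so the root in (4) is unique. Evaluating at $\tan\varphi=1$ and $\tan\varphi=1.3$ shows that $\tau^*:=\tan\varphi^*$ satisfies $1<\tau^*<1.3$. Numerically, $\varphi^*\approx0.9144$.

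Suppose $H$ is positive semidefinite and satisfies (9). If the unit vectors $a,b$ make the angle $\pi/2-\varphi$, then

$$4\,a^THb\ge\lambda_1\left(\|a+b\|^2-K\|a-b\|^2\right)=2\lambda_1\big((1+\sin\varphi)-K(1-\sin\varphi)\big)=0.\tag{11}$$

The next lemma integrates (11) along a logarithmic spiral.

**Lemma 2.** Let $f\in\mathcal Q(K,\Omega)$, let $x\ne y$, and let $\Omega$ contain the closed ball with diameter $[x,y]$. Let $u\perp y-x$ with $\|u\|=\|y-x\|$, and put

$$A:=D(y,x),\qquad B:=D(x,y),\qquad W:=(\nabla f(y)-\nabla f(x))\cdot u.$$

(a) For $0<\omega\le\pi/2$,

$$|W|\sin\omega+|A-B|(\cosh\tau\omega-\cos\omega)\le(A+B)\sinh\tau\omega.\tag{12}$$

(b) If $K\le7+\sqrt{48}$, then

$$|W|\le2\tau\sqrt{AB}.\tag{13}$$

*Proof.* (a) The mollifications of $f$ eventually satisfy (9) on the ball, and they converge to $f$ together with their gradients. So we may assume that $f$ is smooth. Identify $\mathbb R^2$ with $\mathbb C$, the dot still denoting the real inner product, and put

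$$F(w):=D\big(x+(\operatorname{Re}w)(y-x)+(\operatorname{Im}w)u,\ x\big).$$

Then $F(0)=0$, $\nabla F(0)=0$, $F(1)=A$ and $\nabla F(1)=(A+B,W)$. The Hessian of $F$ satisfies (9) on the disc with diameter $[0,1]$.

Let $\gamma:=\tau\pm i$ and $\zeta:=1/(1-e^{\gamma\omega})$. The spiral arc

$$w(s):=\zeta(1-e^{\gamma s}),\qquad0\le s\le\omega,$$

runs from $0$ to $1$. Its tangent turns through the angle $\omega\le\pi/2$, so any two of its tangent vectors have a nonnegative inner product. Integration gives $w(s)\cdot(1-w(s))\ge0$, which means that the arc lies in the disc.

Put $G(w):=\nabla F(w)\cdot(w-\zeta)-F(w)$. Along the arc we have $w'=\gamma(w-\zeta)$, and $|\arg\gamma|=\pi/2-\varphi$. By (11),

$$\frac d{ds}G(w(s))=(w-\zeta)^T\,\nabla^2F(w)\,w'\ge0.$$

Hence $G(1)\ge G(0)=0$. Now

$$\frac12-\zeta=\frac12\coth\frac{\gamma\omega}2=\frac{\sinh\tau\omega\mp i\sin\omega}{2(\cosh\tau\omega-\cos\omega)},$$

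and therefore

$$0\le2G(1)=B-A+\frac{(A+B)\sinh\tau\omega\mp W\sin\omega}{\cosh\tau\omega-\cos\omega}.$$

Both signs are allowed. Interchanging $x$ and $y$ interchanges $A$ and $B$ and preserves $|W|$. This proves (12).

(b) Define, on $[0,\pi/2]$,

$$a(\omega):=\frac{\tau\sin\omega}{\sinh\tau\omega},\qquad b(\omega):=\frac{\cosh\tau\omega-\cos\omega}{\sinh\tau\omega},$$

with the limiting values $a(0)=1$, $b(0)=0$. We claim that $a^2+b^2\ge1$. For $0<\omega<\pi/2$,

$$(a^2+b^2-1)\sinh^2\tau\omega=2\cos\omega\,\big(Y(\omega)-\cosh\tau\omega\big),$$

where

$$Y(\omega):=\tfrac12\big((1+\tau^2)\sec\omega+(1-\tau^2)\cos\omega\big).$$

We have $Y(0)=1$ and $Y'(0)=0$. With $s=\sec\omega\ge1$,

$$Y''-\tau^2Y=\frac{(1+\tau^2)(s^2-1)(2s^2+1-\tau^2)}{2s}\ge0,$$

because $\tau^2\le3$. Thus

$$Y(\omega)-\cosh\tau\omega=\frac1\tau\int_0^\omega\sinh\big(\tau(\omega-\eta)\big)\,(Y''-\tau^2Y)(\eta)\,d\eta\ge0,$$

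and the claim follows.

Write $(|W|/\tau,\ |A-B|)=R(\cos\beta,\sin\beta)$ with $R\ge0$ and $0\le\beta\le\pi/2$. By (12) and continuity,

$$R\,\big(a(\omega)\cos\beta+b(\omega)\sin\beta\big)\le A+B,\qquad0\le\omega\le\pi/2.$$

If $\cos\beta\ge a(\pi/2)$, choose $\omega$ with $a(\omega)=\cos\beta$. Then $b(\omega)\ge\sin\beta$ by the claim. Otherwise choose $\omega=\pi/2$, where $a>\cos\beta$ and $b=\coth(\pi\tau/2)>1$. In both cases $R\le A+B$, that is, $W^2/\tau^2\le(A+B)^2-(A-B)^2=4AB$. □

**Remark 1.** The limit $\omega\to0$ in (12) is $|W|\le\tau(A+B)$. This is the known $\delta$-monotonicity of $\nabla f$, see [9], [7]. Inequality (13) replaces the arithmetic mean of $A$ and $B$ by their geometric mean, and this gain is what gives the exact constant below.

**Lemma 3.** Let $f\in\mathcal Q(K,\Omega)$ with $K\le7+\sqrt{48}$. Let $v,w$ be nonzero vectors making an angle $\psi$, with $\sigma:=\ln(\|w\|/\|v\|)>0$. If $\Omega$ contains the closed ball with center $x$ and radius $\|w\|$, then

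$$D(x+w,x)\ge e^{\sigma-\tau^2\psi^2/\sigma}\,D(x+v,x).\tag{14}$$

*Proof.* Identify a plane containing $v$ and $w$ isometrically with $\mathbb C$, so that $w=ve^{\sigma+i\psi}$. For $0\le s\le1$ put $w(s):=ve^{s(\sigma+i\psi)}$, and apply Lemma 2(b) with $y=x+w(s)$ and $u=iw(s)$. Since $(\nabla f(y)-\nabla f(x))\cdot(y-x)=A+B$, the function $A(s)=D(x+w(s),x)$ satisfies

$$A'=\sigma(A+B)+\psi W\ge\sigma A+\sigma B-2\tau\psi\sqrt{AB}\ge\left(\sigma-\frac{\tau^2\psi^2}\sigma\right)A.$$

Integration gives (14). □

**Lemma 4.** Let $\tau=\tau^*$ and $0\le\psi\le\pi/2$. If $a,b\ge0$ and $ab=\tau^2\psi^2$, then

$$\cos\psi\le e^{-a}+e^{-b}.\tag{15}$$

*Proof.* The maximum of $\cos\psi\,e^{\tau\psi}$ on $[0,\pi/2]$ is attained where $\tan\psi=\tau$, and it equals $2$ by (4). Thus

$$\cos\psi\le2e^{-\tau\psi},\qquad0\le\psi\le\pi/2.\tag{16}$$

Suppose first that $k:=\sqrt{ab}\ge1$. By symmetry write $a=ke^s$, $b=ke^{-s}$ with $s\ge0$. The derivative of $e^{-a}+e^{-b}$ with respect to $s$ is $be^{-b}-ae^{-a}$. It has the sign of $2k\sinh s-2s\ge0$. Hence

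$$e^{-a}+e^{-b}\ge2e^{-\sqrt{ab}}\qquad\text{if }ab\ge1,\tag{17}$$

and (15) follows from (16).

For the remaining case put $c:=1-2/e$. We show that

$$\Phi(a,b):=e^{-a}+e^{-b}+c\,ab-1\ge0\qquad\text{on }S:=\{a,b\ge0,\ ab\le1\}.$$

This is clear on the axes, and it holds on $ab=1$ by (17). It also holds if $a\ge1/c$, since then $\Phi\ge e^{-b}+b-1$, and likewise if $b\ge1/c$. So if $\Phi$ were negative somewhere in $S$, it would attain its minimum at an interior point of $S$. There $e^{-a}=cb$ and $e^{-b}=ca$, and the determinant of the Hessian of $\Phi$ is $c^2(ab-1)<0$. This is impossible at a minimum.

Finally let $\psi<1/\tau$, and recall that $1/\tau<1$. The function $(1-\cos\psi)/\psi^2$ decreases on $(0,\pi/2]$, and $\cos(1/\tau)\le2/e$ by (16). Therefore

$$\cos\psi\le1-c\,\tau^2\psi^2=1-c\,ab\le e^{-a}+e^{-b}.\qquad\square$$

**Theorem 2.** Let $f\in\mathcal Q(K,\Omega)$ with $K\le K^*$, and let $x^*$ minimize $f$.

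(a) Condition (5) holds at every non-optimal $x$ such that $\Omega$ contains the closed ball with center $x$ and radius $\|x-x^*\|$.

(b) Algorithm 1 is valid from every $x^0$ if $\Omega=\mathbb R^n$. More generally, it is valid from $x^0$ if, for some $r$, the level set $\{f\le f(x^0)\}$ lies in the ball $\|x-x^*\|\le r$, and $\Omega$ contains the ball $\|x-x^*\|\le2r$.

*Proof.* (a) We may take $K=K^*$. Let $f(x-tg)\ge f(x)$, and put

$$v:=-tg,\qquad\delta:=t\|g\|^2,\qquad w:=x^*-x.$$

The assumption says that $D(x+v,x)\ge\delta$. Let $\psi$ be the angle between $v$ and $w$, and let $\|w\|=e^\sigma\|v\|$. Then

$$\Delta(x)=-g\cdot w-D(x+w,x)=\delta e^\sigma\cos\psi-D(x+w,x).$$

If $e^\sigma\cos\psi\le1$, then $\Delta(x)\le\delta$. Otherwise $\sigma>0$ and $\psi<\pi/2$. Lemma 3, followed by Lemma 4 with $a=\sigma$ and $b=\tau^2\psi^2/\sigma$, gives

$$\Delta(x)\le\delta e^\sigma\left(\cos\psi-e^{-\tau^2\psi^2/\sigma}\right)\le\delta e^\sigma e^{-\sigma}=\delta.$$

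(b) This follows from (a) and Lemma 1(a). □

## 5. The constant $K^*$ is exact

**Example 1.** Let $n\ge2$ and $K>1$, with $\varphi,\tau$ as in (10). Put

$$\psi_1:=\frac\pi4+\frac\varphi2,\qquad\psi_2:=\psi_1+\frac\pi2,\qquad\lambda_\pm:=\frac2{1\mp\sin\varphi},$$

so that $\lambda_+/\lambda_-=K$. Write $x=(x_1,x')$ and $r=\|x\|$, and let $\psi\in[0,\pi]$ be the angle between $x$ and $e_1$. Define $P(0):=0$ and

$$P(x):=\begin{cases}\frac12\big(\lambda_+x_1^2+\lambda_-\|x'\|^2\big),&\psi\le\psi_1,\\[2pt] r^2e^{-2\tau(\psi-\psi_1)},&\psi_1\le\psi\le\psi_2,\\[2pt] \frac12e^{-\pi\tau}\big(\lambda_-x_1^2+\lambda_+\|x'\|^2\big),&\psi\ge\psi_2.\end{cases}\tag{18}$$

This function has the form $r^2u(\psi)$. We have

$$\cos^2\psi_1=\sin^2\psi_2=\frac{1-\sin\varphi}2,\qquad\sin2\psi_1=-\sin2\psi_2=\cos\varphi,\qquad\lambda_+-\lambda_-=\frac{4\tau}{\cos\varphi}.$$

So the two quadratic pieces give $u(\psi_1)=1$, $u(\psi_2)=e^{-\pi\tau}$, and $u'=-2\tau u$ at both angles. These values agree with the middle piece. Hence $P$ is $C^1$, and its gradient is Lipschitz.

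In the middle region, the block of the Hessian in the radial and $\psi$ directions is

$$\begin{pmatrix}2u&u'\\u'&2u+u''\end{pmatrix}=u\begin{pmatrix}2&-2\tau\\-2\tau&2+4\tau^2\end{pmatrix}.$$

The last matrix has trace and determinant both equal to $4\sec^2\varphi$, so its eigenvalues are $\lambda_\pm$. The other $n-2$ eigenvalues of the Hessian are equal to

$$\frac1{\|x'\|}\frac{\partial P}{\partial\|x'\|}=2u+u'\cot\psi=u\,(2-2\tau\cot\psi).$$

The factor $2-2\tau\cot\psi$ increases from $\lambda_-$ at $\psi_1$ to $\lambda_+$ at $\psi_2$. Thus in all three regions (9) holds and $\lambda_1\ge\lambda_-e^{-\pi\tau}$. So $P$ is strongly convex and belongs to $\mathcal Q(K)$.

Let $a$ and $b$ be the unit vectors $(\cos\psi,\sin\psi,0,\dots,0)$ with $\psi=\psi_1$ and $\psi=\psi_1+\varphi$, respectively. Put

$$f(x):=P(x)-a\cdot x.$$

Then $f(0)=0$ and $\nabla f(0)=-a$. For $t,s\ge0$,

$$f(ta)=t^2-t,\qquad f(sb)=s^2e^{-2\tau\varphi}-s\cos\varphi.$$

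At $x^*:=\frac12\cos\varphi\,e^{2\tau\varphi}\,b$ the radial and angular derivatives of $f$ vanish, and the other derivatives vanish by symmetry. Therefore

$$\Delta(0)=-f_{\min}=\frac14\left(\cos\varphi\;e^{\varphi\tan\varphi}\right)^2.\tag{19}$$

For $K=7+\sqrt{48}$ we get $f_{\min}=-e^{2\pi/\sqrt3}/16\approx-2.35$. Start Algorithm 1 with $x^0=0$, $L^0=-3$ and $\alpha=\frac12$. Then $y^0=1.5\,a$ and $f(y^0)=0.75>f(x^0)$. Case 2 occurs, and it gives the false lower bound $L^1=-1.5$. ♢

**Theorem 3.** Let $n\ge2$ and $K>K^*$. There is a strongly convex $C^\infty$ function on $\mathbb R^n$ that satisfies (9) at every point and has the following property. For every $\alpha\in(0,1)$ there is an $L^0<f_{\min}$ such that Algorithm 1, started at $x^0=0$, gives $L^1>f_{\min}$.

In particular, [11, Theorem 5] is false, and the constant $K^*$ in Theorem 2 cannot be increased.

*Proof.* Take $f$ and $x^*$ from Example 1. By (4) and (19), $\Delta(0)>1$. For $1<t<\Delta(0)$,

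$$f(-t\nabla f(0))>f(0),\qquad f(0)-f(x^*)>t\|\nabla f(0)\|^2.$$

Both inequalities are strict, so they persist when $f$ is replaced by a sufficiently close mollification, with the same $t$ and the same point $x^*$. The mollification is $C^\infty$ and strongly convex, and it satisfies (9) everywhere. It violates (5) at $0$, so Lemma 1(b) applies.

For $K=7+\sqrt{48}$, condition (9) is equivalent to $\lambda_1\lambda_n/(\lambda_1+\lambda_n)^2\ge1/16$. So the hypotheses of [11, Theorem 5] hold, with $\mathbb R^n$ as the neighborhood. □

**Remark 2.** For $n=2$, regard $f$ as an Airy stress function. Then (9) is the Mohr–Coulomb condition for a cohesionless material with friction angle $\varphi$. In the plane, (18) is modeled on Prandtl's stress field [15], which consists of two uniform wedges joined by a fan. The arc in Lemma 2 corresponds to the logarithmic spiral slip line of limit analysis [4].

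**Remark 3.** In $\mathcal F(\kappa)$, Case 2 can underestimate $\Delta(x)$ by at most the factor $\max\{C(\kappa),\frac12\}$, which grows linearly in $\kappa$. In $\mathcal Q(K)$ the factor can be as large as (19), whose logarithm is asymptotic to $\frac\pi2\sqrt K$.

## 6. A guaranteed reduction of the bracket

Algorithm 1 can make little progress in Case 1, since $f(y^k)$ may be only slightly below $f(x^k)$. But a small decrease also gives information about $f_{\min}$. The following variant uses it, at no extra cost in evaluations.

**Algorithm 2** (The NB method with a graded lower bound; parameters $\alpha$ and $m$).

1. **If** $U^k-L^k<\epsilon$ or $\nabla f(x^k)=0$, **stop**.
2. Compute $M^k$ by (1) and $y^k$ by (2).
3. **If** $f(y^k)<f(x^k)$ **set** $x^{k+1}:=y^k$, **else set** $x^{k+1}:=x^k$.
4. **Set** $U^{k+1}:=f(x^{k+1})$ and $\rho:=(U^k-U^{k+1})/(U^k-M^k)$.
5. **Set**
$$L^{k+1}:=\max\left\{L^k,\ U^k-\frac{U^k-L^k}{2(1-\rho)^m}\right\}.$$

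**Notes.**

- Convexity gives $f(y^k)\ge M^k$, so $0\le\rho\le1$. If $\rho=1$, line 5 means $L^{k+1}:=L^k$.
- For $\alpha=\frac12$ and $\rho=0$, the iteration is Case 2 of Algorithm 1.
- The *reduction ratio* is
$$\frac{U^{k+1}-L^{k+1}}{U^k-L^k}=\min\left\{1,\ \frac1{2(1-\rho)^m}\right\}-(1-\alpha)\rho.\tag{20}$$

**Theorem 4.** Let $x^0$ be arbitrary and $L^0\le f_{\min}$.

(a) Let $f\in\mathcal F(\kappa)$ with $\kappa>3+\sqrt8$. Take $m=1$ and $\alpha=1-8\kappa/(\kappa+1)^2$. Then Algorithm 2 satisfies (3), and in every iteration

$$U^{k+1}-L^{k+1}\le\left(\frac{\kappa-1}{\kappa+1}\right)^2(U^k-L^k).\tag{21}$$

(b) Let $f\in\mathcal Q(K^*)$ have an attained infimum. Take $m=60$ and $\alpha=\frac12$. Then Algorithm 2 satisfies (3), and its reduction ratio is at most $0.995$ in every iteration.

*Proof.* Write $x=x^k$, $y^k=x-tg$ and $\delta=t\|g\|^2=(1-\alpha)(U^k-L^k)$. By line 4, $f(y^k)\ge f(x)-\rho\delta$.

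(a) Here $C(\kappa)>\frac12$ and $\beta:=1-\alpha=1/(2C(\kappa))\in(0,1)$. If $\rho\ge\frac12$, the lower bound does not change, and (20) is at most $1-\beta/2$.

If $\rho<\frac12$, Theorem 1(a) gives

$$\Delta(x)\le\frac{C(\kappa)\,\delta}{1-\rho}=\frac{U^k-L^k}{2(1-\rho)},$$

so $L^{k+1}\le f_{\min}$. On $[0,\frac12]$ the ratio (20) is convex in $\rho$, with end values $\frac12$ and $1-\beta/2$. So in all cases it is at most $1-\beta/2=((\kappa-1)/(\kappa+1))^2$.

(b) Inequality (12) with $\omega=\pi/2$ gives $A\le e^{\pi\tau^*}B\le mB$ for any two points, since $e^{1.3\pi}<60$. Apply this to $x$ and $x-stg$. The function $h(s):=D(x-stg,x)$ then satisfies

$$sh'(s)=A+B\ge(1+1/m)\,h(s).$$

Hence $h(s)\ge s^{1+1/m}h(1)\ge s^{1+1/m}(1-\rho)\delta$ for $s\ge1$.

If $\rho<1$, take $s=(1-\rho)^{-m}$. Then $h(s)\ge s\delta$, that is, $f(x-stg)\ge f(x)$. Theorem 2(a) gives $\Delta(x)\le s\delta$, so $L^{k+1}\le f_{\min}$.

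For $\rho\le0.01$ the ratio (20) is at most $1/(2\cdot0.99^{60})<0.92$. For $\rho>0.01$ it is at most $1-\rho/2<0.995$. □

**Remark 4.** The factor in (21) is the worst-case factor of steepest descent with exact line search [5]. Algorithm 2 attains it for a certified bracket, with one new function value and at most one new gradient per iteration, and without knowing $\mu$ or $\Lambda$.

No single step along the gradient can guarantee a smaller factor. For the quadratic and the point in the proof of Theorem 1(b), we have $\Delta(x-tg)\ge((\kappa-1)/(\kappa+1))^2\Delta(x)$ for all $t$, and the current bracket may be $[f_{\min},f(x)]$. Faster methods with certified lower bounds exist when $\mu$ is known and other search directions are allowed, see [6].

## 7. The Fermat–Weber location problem with power costs

Given points $a_1,\dots,a_N\in\mathbb R^n$ and positive weights $w_i$, consider

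$$f(x)=\sum_{i=1}^Nw_i\|x-a_i\|^p.\tag{22}$$

The case $p=1$ is the Fermat–Weber problem, the application studied in [11]. For generalized distance costs see [12]. If $p\ne2$, the function (22) belongs to no class $\mathcal F(\kappa)$, because it does not grow quadratically. The pointwise theory still applies.

**Corollary 1.** Let $1+1/K^*\le p\le1+K^*$, a range that includes $1.12\le p\le9.6$. For all points $a_i$, all positive weights and all $x^0$, Algorithm 1 is valid for (22). Algorithm 2, with $m=60$, $\alpha=\frac12$ and $L^0=0$, satisfies (3), and its brackets obey

$$U^k-L^k\le0.995^k\,f(x^0).$$

*Proof.* The function $\|x\|^p$ is $C^1$. Its Hessian is locally integrable, with eigenvalues $p\|x\|^{p-2}$ and $p(p-1)\|x\|^{p-2}$. Their ratio lies in $[1/K^*,K^*]$. Since (9) is preserved by sums, $f\in\mathcal Q(K^*)$. The infimum is attained because $f$ is coercive. Apply Theorems 2 and 4(b). □

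## 8. Conclusions and suggestions for further research

(a) The exact validity threshold of the NB method is $7+\sqrt{48}$ for the classes $\mathcal F(\kappa)$, and $K^*\approx8.62$ for the classes $\mathcal Q(K)$. Neither depends on the dimension $n\ge2$.

(b) The local form of Theorem 2 assumes (9) on a ball of twice the radius of the initial level set. We do not know whether $K^*$ remains the threshold when (9) is assumed only on that level set.

(c) Theorems 1 and 2 concern the correctness of the brackets of Algorithm 1. Rates are proved only for Algorithm 2, and the constants $60$ and $0.995$ in Theorem 4(b) have not been optimized.

(d) Corollary 1 does not include $p=1$, where the ratio of the eigenvalues is unbounded near the points $a_i$.

## References

[1] Y. Bello-Cruz, The method of ellipcenters for strongly convex functions, arXiv:2604.21132 (2026)

[2] A. Ben-Israel and Y. Levin, The Newton Bracketing method for the minimization of convex functions subject to affine constraints, *Discrete Appl. Math.* **156** (2008), 1977–1987

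[3] A. Ben-Israel and Y. Levin, The Newton Bracketing method for convex minimization: convergence analysis, in *Fixed-Point Algorithms for Inverse Problems in Science and Engineering*, Springer, 2011

[4] W.-F. Chen, *Limit Analysis and Soil Plasticity*, Elsevier, 1975

[5] E. de Klerk, F. Glineur and A. B. Taylor, On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, *Optim. Lett.* **11** (2017), 1185–1199

[6] D. Drusvyatskiy, M. Fazel and S. Roy, An optimal first order method based on optimal quadratic averaging, *SIAM J. Optim.* **28** (2018), 251–271

[7] U. Guarnotta and S. Mosconi, A general notion of uniform ellipticity and the regularity of the stress field for elliptic equations in divergence form, *Anal. PDE* **16** (2023), 1955–1988

[8] S. Kim, M. Kojima and K.-C. Toh, A Newton-bracketing method for a simple conic optimization problem, arXiv:1905.12840 (2019)

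[9] L. V. Kovalev, Quasiconformal geometry of monotone mappings, *J. London Math. Soc.* **75** (2007), 391–408

[10] L. V. Kovalev and D. Maldonado, Mappings with convex potentials and the quasiconformal Jacobian problem, *Illinois J. Math.* **49** (2005), 1039–1060

[11] Y. Levin and A. Ben-Israel, The Newton Bracketing method for convex minimization, *Comput. Optim. Appl.* **21** (2002), 213–229

[12] J. G. Morris, Convergence of the Weiszfeld algorithm for Weber problems using a generalized "distance" function, *Oper. Res.* **29** (1981), 37–48

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004

[14] B. T. Polyak, Minimization of unsmooth functionals, *USSR Comput. Math. Math. Phys.* **9** (1969), no. 3, 14–29

[15] L. Prandtl, Über die Härte plastischer Körper, *Nachr. Ges. Wiss. Göttingen, Math.-Phys. Kl.* (1920), 74–85
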